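\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Analysis of the Alphabet Size and List Size Needed to Approach
the Erasure Threshold on the $q$-ary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Pfister showed that a low-density parity-check (LDPC) ensemble with
erasure threshold $p^*$ can be decoded on the $q$-ary symmetric channel at any
error probability $p<p^*$. Their lists are unbounded, and their alphabet is
unspecified and depends on the target error rate. We determine how the alphabet
must grow as $p$ approaches $p^*$. The results concern symbol error rates of
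bounded-degree ensembles under density evolution (DE). Suppose that $p^*<1$ and
that, at $p^*$, the erasure recursion has exactly one non-zero fixed point and
satisfies the stability condition strictly. This holds for all regular
ensembles with both degrees at least three. Then the belief-propagation
threshold is $p^*-(\kappa+o(1))/\ln q$, where $\kappa>0$ is given by a scalar
distributional recursion that does not involve $q$. The converse needs only
$p^*<1$ and the existence of a non-zero fixed point.

We also give a decoder that passes weighted lists of at most $S$ symbols. For
every ensemble and every $p=(1-\delta)p^*$ with $0<\delta<1$, its error rate
tends to zero over each fixed field of size $q\ge S$, for an $S$ with
$\ln S=O(\delta^{-2}\ln^2(2/\delta))$. Under strict stability,
$\ln S=O(\delta^{-1}\ln(2/\delta))$ suffices.
\end{abstract}

\begin{IEEEkeywords}
LDPC codes, $q$-ary symmetric channel, list message passing, belief
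propagation, density evolution, decoding threshold.
\end{IEEEkeywords}

\section{Introduction}

Low-density parity-check (LDPC) codes \cite{Gallager} over a large field
$\F=GF(q)$ allow a whole packet to be treated as one code symbol. We specify an
ensemble by its edge degree distribution (d.d.) pair
$\lambda(x)=\sum_{k=2}^d\lambda_kx^{k-1}$ and
$\rho(x)=\sum_{k=2}^d\rho_kx^{k-1}$. The edge weights are non-zero elements of
$\F$, chosen independently of the noise. On the binary erasure channel (BEC),
iterative decoding is governed by \cite{LMSS}
\[
f_p(x)=p\lambda(1-\rho(1-x)),\qquad
p^*=\sup\{p\in(0,1]: f_p(x)<x \text{ for all } x\in(0,1]\}.
\]

The $q$-ary symmetric channel ($q$-SC) delivers its input with probability
$1-p$, and each other symbol with probability $p/(q-1)$. When $q$ is large, two
independent estimates of a symbol seldom agree unless both are right. Luby and
Mitzenmacher based verification decoding on this fact \cite{LM}. Shokrollahi and
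Wang gave a family of decoders that look increasingly deep into the decoding
tree and reach capacity in the limit \cite{SW}. Zhang and Pfister studied the
limiting decoder under the name list message passing (LMP) \cite{ZP}. Their main
theorem says that, for $p<p^*$ and $\epsilon>0$, there is a $q$ for which LMP
with unbounded lists has symbol error rate below $\epsilon$. They note that they
have no explicit bound on the alphabet size or the list size.

Later list and hard-decision decoders for the $q$-SC have been assessed through
numerically computed thresholds \cite{KYK,LGLM,BY}. For belief propagation (BP)
over $GF(q)$ \cite{DM}, the available tools include density evolution (DE),
stability conditions and Bhattacharyya bounds \cite{BB,WKP}, as well as
threshold saturation for coupled ensembles \cite{LH}. We know of no earlier
result that gives the rate at which the threshold of a fixed ensemble tends to
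$p^*$.

We strengthen the theorem of \cite{ZP} in two ways. Theorem~\ref{thm:list}
gives, for every ensemble and every $p<p^*$, an explicit list size and alphabet
size with which the error rate tends to zero. Neither size depends on a target
error rate. Theorem~\ref{thm:bp} shows that the BP threshold is
$p^*-(\kappa+o(1))/\ln q$ and identifies $\kappa$, provided that $p^*<1$ and the
erasure recursion at $p^*$ is strictly stable with a unique non-zero fixed
point. BP is optimal on the computation tree, so this is the best possible
first-order behavior for message passing on such an ensemble. Throughout, the
block length tends to infinity before the number of iterations does. In this
limit DE gives the symbol error rate \cite{RU01}.

Several ingredients come from earlier work. Truncated messages with a default
value are used in extended min-sum decoding \cite{DF}, and our pruning rule is
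the one used to merge Misra--Gries summaries \cite{ACH}. The piecewise linear
rules of Section~\ref{sec:near} appear for the dimensions of subspace messages
in \cite{TKS}; see also \cite{RaU}. The main new step is a choice of test
function for which the errors made at check nodes and at variable nodes cancel
to leading order.

Section~\ref{sec:desc} describes the decoder and states the theorems.
Section~\ref{sec:near} analyzes BP close to $p^*$. Comparisons and conclusions
follow in Sections~\ref{sec:cmp} and~\ref{sec:con}, and the longer proofs are in
the appendices.

\section{Description and Analysis}\label{sec:desc}

\subsection{Description of the Decoding Algorithm}

We write $|v|$ for the $\ell_1$ norm of a function $v$ on $\F$, $\one_y$ for the
indicator of the symbol $y$, and $*$ for additive convolution. Fix an integer
$2\le S\le q$ and put $Q=S-1$. A message is a pair $(\alpha,b)$, where
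$\alpha\ge0$ is a function on $\F$ with at most $S$ non-zero values and
$b=1-|\alpha|\ge0$. It assigns to the symbol $x$ the weight
\[
\mu(x)=\alpha(x)+b/S .
\]
Thus the mass $b$ is spread as though the alphabet had only $S$ letters.

Edge weights act by dilations $x\mapsto cx$ with $c\ne0$, in the usual way. Each
node then combines its inputs two at a time, using the following rules.
\begin{itemize}
\item At a check node, the result is $\alpha=\alpha_1*\alpha_2$, with
$b=1-|\alpha|$.
\item At a variable node, the result is the pair
$(S\alpha_1\alpha_2+b_2\alpha_1+b_1\alpha_2,\ b_1b_2)$, normalized to total mass
one.
\item Each result is \emph{pruned}. If $\tau$ is the $S$-th largest value of
$\alpha$, then $\alpha$ becomes $(\alpha-\tau)_+$ and the removed mass is added
to $b$.
\end{itemize}
A received symbol $y$ enters as the message with $\alpha=\frac12\one_y$. The
first variable-to-check messages have $b=1$. The schedule has two parameters,
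$\varepsilon\in(0,1]$ and $\ell_0$.
\begin{itemize}
\item During the first $\ell_0$ iterations, each check-to-variable message is
\emph{damped}: $\alpha$ becomes $\alpha/(1+\varepsilon)$.
\item Each variable-to-check message is then \emph{reset}, once, to
$\alpha=(1-1/S)\one_{\hat x}$. Here $\hat x$ is a symbol of largest weight, with
ties broken uniformly.
\item All later iterations are undamped.
\end{itemize}
To decide on a symbol, a variable node combines all its inputs and takes a
symbol of largest weight. We call this the \emph{weighted list decoder}. A basic
operation costs $O(S^2\ln S)$ real and field operations. When $S=q$, the two
combining rules are those of BP for the probability vector $\mu$.

\subsection{DE for Bounded List Size}

The rules commute with translations, so we may assume that the zero codeword was
sent. On the computation tree the inputs of a node are independent. The law of
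each input is invariant under dilations, because the law of the noise is. Hence
the edge weights do not affect DE. Moreover, independent dilation-invariant
functions $v_0,\dots,v_k\ge0$ satisfy
\begin{equation}\label{eq:dil}
\E\sum_{x\ne0}\prod_{i=0}^k v_i(x)
=(q-1)^{-k}\prod_{i=0}^k\E\sum_{x\neq0}v_i(x).
\end{equation}
We measure a message by $m=\mu(0)$ and by the odds $A=1/m-1$. Since
$\mu(0)+\mu(x)\le1$ for $x\ne0$, the correct symbol is the unique heaviest one
whenever $A<1$.

\begin{lemma}\label{lem:odds}
Pruning does not increase $A$. At a check node, $1+A\le\prod_i(1+A_i)$. At a
variable node with inputs $0,\dots,k$,
\[
\E[A\mid A_0,\dots,A_k]\le A_0\prod_{i=1}^k (A_i/Q).
\]
The last two bounds also hold for BP, with $Q=q-1$.
\end{lemma}
\begin{IEEEproof}
Pruning lowers $\alpha(0)$ by at most $\tau$ and raises $b$ by at least $S\tau$.
For the other claims it is enough to treat two inputs and use induction. At a
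check node, the bounds $\alpha_i(0)\le1-b_i$ give
\[
m\ge\alpha_1(0)\alpha_2(0)+(b_1+b_2-b_1b_2)/S\ge m_1m_2 .
\]
At a variable node, put $n_i=\sum_{x\neq0}\alpha_i(x)$, so that
$1-m_i=n_i+b_iQ/S$. The unnormalized weight of $0$ is $Sm_1m_2$. The total mass
exceeds it by
\[
S\sum_{x\ne0}\alpha_1(x)\alpha_2(x)+b_2n_1+b_1n_2+b_1b_2Q/S .
\]
Condition on the dilation orbits of the inputs. By \eqref{eq:dil} and
$q-1\ge Q$, the mean of this expression is at most $(S/Q)(1-m_1)(1-m_2)$. Now
divide by $Sm_1m_2$. For BP, take $S=q$ and $(\alpha,b)=(\mu,0)$.
\end{IEEEproof}

A tilde will mark check-to-variable quantities, and a prime will mark the next
variable-to-check message. For $\theta\in(0,1]$, put $X=\E A^\theta$ and
$R=Q^\theta$. Lemma~\ref{lem:odds}, Jensen's inequality and the subadditivity of
$z^\theta$ show that an undamped iteration satisfies
\begin{equation}\label{eq:mom}
\tilde X\le\rho(1+X)-1,\qquad X'\le R\,w\,\lambda(\tilde X/R),\qquad
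w=\E(A_0/Q)^\theta,
\end{equation}
where $A_0$ belongs to the channel message. These bounds will finish the
decoding once $X$ is small. Damping is what brings the decoder to that point.

\begin{theorem}\label{thm:list}
For each $d$ there is a constant $C_d$ with the following property. Let
$(\lambda,\rho)$ have degrees at most $d$, let $0<p<p^*$, and put
\[
\delta=1-p/p^*,\qquad \sigma=1-p\lambda_2\rho'(1)\ \ge\delta .
\]
Suppose that
\begin{equation}\label{eq:size}
q\ge S\ge\exp\left(C_d\,\frac{\ln(2/\delta)\ln(2/\sigma)}{\delta\sigma}\right).
\end{equation}
Then there are $\varepsilon$ and $\ell_0$, independent of $q$, for which the
symbol error probability of the weighted list decoder under DE tends to zero as
the number of iterations grows.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:list}.
\end{IEEEproof}

\begin{remark}
The inequality $\sigma\ge\delta$ is the BEC stability condition
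$p^*\lambda_2\rho'(1)\le1$. It shows that
$\ln S=O(\delta^{-2}\ln^2(2/\delta))$ always suffices. We call the ensemble
\emph{strictly stable} if $p^*\lambda_2\rho'(1)<1$. In that case $\sigma$ is
bounded below, and $\ln S=O(\delta^{-1}\ln(2/\delta))$ suffices.
\end{remark}

The next corollary supplies the sizes that were left open for the low-rate
construction of \cite{ZP}.

\begin{corollary}
Let $0<\epsilon<1/2$, $\lambda(x)=x$ and $\rho(x)=(1-\epsilon)x+\epsilon x^2$.
This ensemble has design rate $\epsilon/3$. At $p=1-2\epsilon$ it is decoded,
with error probability tending to zero, whenever
$q\ge S\ge\exp(C_3\epsilon^{-2}\ln^2(2/\epsilon))$.
\end{corollary}
\begin{IEEEproof}
Here $p^*=1/(1+\epsilon)$, and so $\delta=\sigma=\epsilon+2\epsilon^2$.
\end{IEEEproof}

\subsection{DE for Belief Propagation}

A BP message is the posterior law of a symbol given the observations in its
subtree. We say that BP \emph{succeeds} if $m\to1$ in probability as the
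iterations proceed. This is equivalent to a vanishing symbol error probability.
Let $p_q$ be the supremum of those $p\le1-1/q$ at which BP succeeds. By channel
degradation, BP succeeds at every $p<p_q$.

Write $f=f_{p^*}$, and call $x\in(0,1]$ a \emph{critical point} if $f(x)=x$.
From now on we assume that $p^*<1$ and that a critical point exists. Let $x_*$
be the largest one, and put $\tilde x_*=1-\rho(1-x_*)$. Then $x_*\le p^*<1$, and
the iterates $f^L(1)$ decrease to $x_*$. Since $f(x)\le x$ on $[0,1]$, we have
$f'(x_*)=1$ and $f''(x_*)\le0$. Also, $\lambda$ is strictly convex. Indeed, if
$\lambda(x)=x$ then $f$ is a concave polynomial, which forces $f(x)\equiv x$ and
$p^*=1$. Define
\[
a_c=\tfrac12p^*\lambda'(\tilde x_*)\rho''(1-x_*),\qquad
a_v=\tfrac12p^*\lambda''(\tilde x_*)\rho'(1-x_*)^2,\qquad
s_*=\ln(a_c/a_v).
\]
We have $a_c\ge a_v>0$, because $f''(x_*)=2(a_v-a_c)$.

The second ingredient is a scalar recursion. It will describe the posterior
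probability $b$ that the correct symbol is missing from a list. Let $\pi$ be a
law on $[0,1]$. Draw $k$ with probability $\lambda_{k+1}$. For $1\le i\le k$,
draw $r_i$ with probability $\rho_{r_i+1}$ and set
$b_i=1-\prod_{j=1}^{r_i}(1-b_{ij})$, where the $b_{ij}$ have law $\pi$. All
draws are independent. Put $b_0=p^*$ and
\begin{equation}\label{eq:PZ}
P=\prod_{j=0}^kb_j,\qquad P_i=\prod_{j\ne i}b_j,\qquad
Z=P+\sum_{i=0}^k(1-b_i)P_i .
\end{equation}
Let $\mathcal T\pi$ be the law of a variable that equals $P/Z$ with probability
$Z$, and equals $0$ otherwise.

Here $Z$ is the probability that at most one of $k+1$ independent events occurs,
when their probabilities are $1-b_i$. Also, $P/Z=1/(1+\sum_i(1-b_i)/b_i)$. Both
quantities are non-decreasing in each $b_i$, so $\mathcal T$ preserves the
stochastic order. It is weakly continuous, and it maps a law of mean $x$ to a
law of mean $f(x)$. Started from the point mass at $1$, its iterates therefore
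decrease to a law $\pi_*$ of mean $x_*$. Using \eqref{eq:PZ} with $\pi=\pi_*$,
set
\begin{align}
\gamma&=\E\sum_{i=0}^k(1-b_i)P_i\ln\frac{Z}{P_i}
+(1-p^*)\lambda(\tilde x_*)\ln\frac1{1-p^*},\label{eq:gamma}\\
\kappa&=\frac{s_*}{1-e^{-s_*}}\cdot\frac{\gamma}{\lambda(\tilde x_*)}.
\label{eq:kappa}
\end{align}
Terms with $P_i=0$ are zero, and the first factor of $\kappa$ is $1$ if $s_*=0$.
Since $P_i\le Z\le1$, we have $0<-(1-p^*)\ln(1-p^*)\le\kappa<\infty$.

\begin{theorem}\label{thm:bp}
Fix a d.d. pair that has $p^*<1$ and at least one critical point. Let
$q\to\infty$ through the prime powers.
\begin{itemize}
\item[(a)] We have $\liminf\,(p^*-p_q)\ln q\ge\kappa$.
\item[(b)] If the critical point is unique and $p^*\lambda_2\rho'(1)<1$, then
\[
p_q=p^*-\frac{\kappa+o(1)}{\ln q}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bp}.
\end{IEEEproof}

\begin{remark}
Part (b) covers every $(d_v,d_c)$-regular ensemble with $d_v,d_c\ge3$. For these
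ensembles $\lambda_2=0$, and
\[
x\frac{d}{dx}\ln\frac{f(x)}x
=\frac{(d_v-1)(d_c-1)}{\sum_{j=0}^{d_c-2}(1-x)^{-j}}-1
\]
decreases strictly from $d_v-2$ to $-1$. So $f(x)/x$ has a unique maximum. It is
attained in the interior, which gives $p^*=f(1)<1$.
\end{remark}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:bp}(b), the smallest prime power $q$
with $p_q\ge p^*-g$ is $\exp((\kappa+o(1))/g)$ as $g\downarrow0$.
\end{corollary}
\begin{IEEEproof}
The $q$-SC is degraded with respect to the erasure channel with parameter
$pq/(q-1)$. Hence $p_q\le(1-1/q)p^*$, and the smallest admissible $q$ tends to
infinity. Apply the theorem, noting that the logarithms of the prime powers have
bounded gaps.
\end{IEEEproof}

\section{Analysis of BP near the Erasure Threshold}\label{sec:near}

\subsection{Reduction to a Piecewise Linear Recursion}

Put $\Lambda=\ln q$. For a BP message $\mu$, let
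\[
h=-\ln m,\qquad t=\min(h/\Lambda,1).
\]
Since $\mu$ is a posterior law centered at the true symbol, it obeys the usual
symmetry identity (see, e.g., \cite{BB}). If $g\ge0$ is invariant under
translations of its second argument, then
\begin{equation}\label{eq:sym}
\E\,g(\mu(0),\mu)=\E\sum_{x:\,\mu(x)>0}\mu(x)\,g(\mu(x),\mu).
\end{equation}
In particular, $\E e^h\le q$.

On $[0,1]$, define $t_1\oplus t_2=\min(1,t_1+t_2)$ and
$t_1\odot t_2=(t_1+t_2-1)_+$. Consider one iteration of DE, in which check $i$
receives messages with values $t_{ij}$. Let $\chi$ be the indicator of a channel
error at the variable node. Define $\Psi$ and $e$ by
\[
\Psi=\chi\odot\bigodot_{i}\Big(\bigoplus_jt_{ij}\Big),\qquad
t'=\Psi+e/\Lambda .
\]
On inputs from $\{0,1\}$, the map $\Psi$ is erasure decoding.

\begin{lemma}\label{lem:tail}
Let $p$ range over a compact subset of $(0,1)$. There is a constant $C$ such
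that $\Pr(|e|>z)\le Ce^{-z/C}$ for all large $q$, all input laws of BP messages
and all $z\ge0$. The same bound holds for
$\Lambda(\tilde t_i-\bigoplus_jt_{ij})$.
\end{lemma}
\begin{IEEEproof}
For two independent messages, let $M=\sum_x\mu_1(x)\mu_2(x)$. Up to a dilation
of $\mu_2$, this is the value at $0$ of their check-node combination. Their
variable-node combination has value $m_1m_2/M$ at $0$.

By \eqref{eq:dil}, $\E(M-m_1m_2)\le2/q$. Each of $m_1,m_2,M$ is below $e^{-z}/q$
with probability at most $e^{-z}$. So, outside an event of probability
$5e^{-z}$, we have $|h_i-\Lambda t_i|\le z$ and
\[
e^{-z}\max(m_1m_2,1/q)\le M\le2e^z\max(m_1m_2,1/q).
\]
The check output then has $h=\Lambda(t_1\oplus t_2)+O(z+1)$, and the variable
output has $h=\Lambda(t_1\odot t_2)+O(z+1)$. The channel message has
$\Lambda(t-\chi)=O(1)$. An iteration consists of a bounded number of these
steps, and $\oplus$ and $\odot$ are Lipschitz.
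\end{IEEEproof}

\subsection{The Drift at the Critical Point}

A \emph{chain} consists of a sequence $q\to\infty$, error probabilities
$p=p(q)\to p^*$, and laws $\mathsf a_0,\mathsf a_{-1},\dots$ of
variable-to-check BP messages. Each $\mathsf a_j$ is defined for all large $q$
in the sequence, and one iteration maps $\mathsf a_{j-1}$ to $\mathsf a_j$. The
chain is \emph{critical} if, under each $\mathsf a_j$, the variable $t$
converges in law to a Bernoulli variable of mean $x_*$.

\begin{lemma}\label{lem:tight}
In any chain and under each $\mathsf a_j$,
\[
\lim_{M\to\infty}\limsup_q\Pr(\Lambda t>M)\le x_*.
\]
In a critical chain, $\Lambda t\,\one\{t\le1/3\}$ is therefore tight.
\end{lemma}
\begin{IEEEproof}
Call the limit $y_j$. If $\chi=0$, or if all the inputs of some check have
$\Lambda t\le M$, then $\Lambda\Psi\le dM$. Lemma~\ref{lem:tail} now gives
$y_j\le f(y_{j-1})$. Hence $y_j\le f^L(1)$ for every $L$. The last claim follows
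from $\Pr(t>1/3)\to x_*$.
\end{IEEEproof}

We write $U\approx V$ if $|U-V|\to0$ in probability. We say that this holds
\emph{on an event} if it holds after multiplying by the indicator of the event.
For real $s$, our test function is
\[
\varphi_s(t)=\frac{1-e^{-st}}{1-e^{-s}},\qquad \varphi_0(t)=t .
\]
Note that $\kappa=\varphi_{s_*}'(0)\gamma/\lambda(\tilde x_*)$.

\begin{lemma}\label{lem:drift}
In a critical chain, under $\mathsf a_0$, we have $\Lambda(1-t)\approx0$ on
$\{t>1/3\}$. For an iteration with input law $\mathsf a_0$ and any fixed $s$,
\[
\Lambda\,\E[\varphi_s(t')-\varphi_s(\Psi)]\to\varphi_s'(0)\,\gamma .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

\subsection{Cancellation of the Second-Order Terms}

It remains to compare $\E\varphi_s(\Psi)$ with the erasure recursion. The
discrepancy comes from inputs with $t$ strictly between $0$ and $1$. We do not
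need their distribution, because the choice of $s$ controls the sign of the
discrepancy.

\begin{lemma}\label{lem:cancel}
In a critical chain, let $\Phi=\E\varphi_s(t)$ under $\mathsf a_0$. Let
$\Phi'=\E\varphi_s(t')$ be its value one iteration later. Then
\begin{align*}
\Phi'&\le f_p(\Phi)+(\varphi_s'(0)\gamma+o(1))/\Lambda &&\text{if } s>s_*,\\
\Phi'&\ge f_p(\Phi)+(\varphi_s'(0)\gamma-o(1))/\Lambda &&\text{if } s<s_*.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $\varphi=\varphi_s$, and let
\[
\Delta=\varphi(\Psi)-\chi\prod_i\Big(1-\prod_j(1-\varphi(t_{ij}))\Big).
\]
The subtracted term has mean $f_p(\Phi)$. By Lemma~\ref{lem:drift}, it suffices
to show that $\E\Delta\le o(1/\Lambda)$ for $s>s_*$, and that
$\E\Delta\ge-o(1/\Lambda)$ for $s<s_*$.

\emph{Two inputs.} Define
\[
K(t_1,t_2)=\begin{cases}
\varphi(t_1)\varphi(t_2),& t_1+t_2\le1,\\
e^s(1-\varphi(t_1))(1-\varphi(t_2)),& t_1+t_2\ge1.
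\end{cases}
\]
Substituting the formula for $\varphi$ gives the exact identities
\begin{align}
\varphi(t_1\oplus t_2)&=1-(1-\varphi(t_1))(1-\varphi(t_2))+e^{-s}K(t_1,t_2),
\label{eq:Kc}\\
\varphi(t_1\odot t_2)&=\varphi(t_1)\varphi(t_2)-K(t_1,t_2).\label{eq:Kv}
\end{align}
The same non-negative function $K$ occurs in both, with opposite signs.

\emph{Many inputs.} Up to positive factors that depend on $s$, $K$ is comparable
to $K_0(t_1,t_2)=\min(t_1t_2,(1-t_1)(1-t_2))$. In each argument, $K_0$ is
concave and vanishes at $0$ and $1$. It is therefore subadditive in each
argument with respect to both $\oplus$ and $\odot$. Apply \eqref{eq:Kc} and
\eqref{eq:Kv} at each binary operation in $\Psi$, and use this subadditivity.
The result is
\begin{equation}\label{eq:pairs}
|\Delta|\le C\sum_{\{a,a'\}}K_0(t_a,t_{a'}),
\end{equation}
where the sum is over pairs of distinct inputs and $C$ depends only on $s$ and
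$d$.

\emph{Rounding.} Fix $M$. Form $\hat t$ from $t$ by rounding values at most
$M/\Lambda$ to $0$, and values at least $1-M/\Lambda$ to $1$. Let $\hat\Delta$
be $\Delta$ evaluated at the rounded inputs. Since $\Delta$ is Lipschitz,
$\Lambda|\Delta-\hat\Delta|=O(M)$.

By Lemmas~\ref{lem:tight} and~\ref{lem:drift}, $\Lambda K_0\approx0$ for every
pair of inputs, rounded or not. Indeed, either both inputs are of order
$1/\Lambda$, or one of them is $1-o(1/\Lambda)$, in probability. So
\eqref{eq:pairs} and bounded convergence give
\begin{equation}\label{eq:round}
\E\Delta=\E\hat\Delta+o(1/\Lambda).
\end{equation}
The same lemmas show that $\iota=\limsup_q\Pr(0<\hat t<1)$ tends to $0$ as
$M\to\infty$.

\emph{The sign.} Call a rounded input \emph{interior} if it lies in $(0,1)$. Put
$D=\E K(\hat t_1,\hat t_2)\ge0$ for two independent inputs. If at most one input
is interior, then $\hat\Delta=0$. By \eqref{eq:pairs} and independence,
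configurations with three or more interior inputs contribute
$O(\iota+o(1))D$ to $\E\hat\Delta$.

With exactly two interior inputs, $\hat\Delta$ vanishes unless $\Psi$ depends on
both of them. This requires that $\chi=1$, that the other inputs of their checks
be $0$, and that each remaining check have an input equal to $1$. If the two
inputs enter the same check, then $\hat\Delta=e^{-s}K$. If they enter different
checks, then $\hat\Delta=-K$. The expected numbers of pairs of positions for
which the requirement holds are $a_c$ and $a_v$, respectively, up to
$O(\iota)+o(1)$. Hence
\[
\E\hat\Delta=\big(a_ce^{-s}-a_v+O(\iota)+o(1)\big)D .
\]
For $M$ large, the bracket is eventually negative if $s>s_*$, and eventually
positive if $s<s_*$. Now use \eqref{eq:round}.
\end{IEEEproof}

\section{Comparison}\label{sec:cmp}

For the $(3,6)$ ensemble, the truncated LMP decoder of \cite{ZP} has thresholds
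$0.210$, $0.217$ and $0.232$ at list sizes $1$, $8$ and $32$, whereas
$p^*\approx0.429$. That decoder discards a list which overflows. Ours keeps the
heaviest entries, and Theorem~\ref{thm:list} shows that it comes within
$O(\ln\ln S/\ln S)$ of $p^*$ for all $q\ge S$. When $q=S$,
Theorem~\ref{thm:bp}(a) shows that this is optimal up to the factor $\ln\ln S$.
We make no claim about the limit of the truncated LMP thresholds.

The capacity of the $q$-SC falls short of $1-p$ by about $H(p)/\ln q$, where $H$
is the binary entropy in nats. This alone says nothing about a fixed ensemble
whose erasure threshold is strictly below capacity. Theorem~\ref{thm:bp}(a)
shows that such an ensemble still suffers a loss of this order if it has a
critical point.

The approach to the limit appears to be slow. For the $(3,5)$ ensemble, where
$p^*\approx0.518$, the Monte Carlo BP thresholds in \cite{LGLM} are $0.296$,
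$0.352$ and $0.398$ at $q=16$, $64$ and $512$. The corresponding values of
$(p^*-p_q)\ln q$ are about $0.61$, $0.69$ and $0.75$. Our proof does not bound
the $o(1)$ term, and we have not evaluated $\kappa$ numerically.

\section{Conclusions}\label{sec:con}

Below the erasure threshold, every bounded-degree ensemble can be decoded on the
$q$-SC with a fixed alphabet and a fixed list size, and both are bounded
explicitly. For strictly stable ensembles with $p^*<1$ and one critical point,
BP loses exactly $(\kappa+o(1))/\ln q$ in threshold. The exact loss remains open
when the stability condition is tight or there are several critical points. So
does the best possible list size when $q$ is much larger than $S$.

\appendices

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

All constants in this appendix depend only on $d$. The channel message has
$A_0\le1$ when the symbol is received correctly, and $A_0=2S-1\le3Q$ otherwise.

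\emph{The undamped stage.} Let $R=C_1/\sigma$ and $\theta=\ln R/\ln Q$. If $C_d$
is large in terms of $C_1$, then \eqref{eq:size} gives $\theta\le1/R$. In
\eqref{eq:mom} we have $w\le3^\theta p+1/R$. Also,
$\lambda(z)\le\lambda_2z+z^2$ on $[0,1]$. Whenever $X\le2/R$, it follows that
\[
X'\le\big(p\lambda_2\rho'(1)+O(1/R)\big)X\le(1-\sigma/2)X,
\]
once $C_1$ is fixed large enough. So $X$ and $\tilde X$ tend to zero. By
Lemma~\ref{lem:odds}, so does $\E A^\theta$ for the combination of all inputs at
a variable node. This moment bounds the symbol error probability.

After the reset, $A\le1/Q$ if $\hat x=0$, and $A=S^2-1\le Q^3$ otherwise. Hence
$X\le1/R+R^3\Pr(\hat x\neq0)$. It is therefore enough to show that the damped
stage reaches
\begin{equation}\label{eq:goal}
\Pr(A\ge1)\le R^{-4}.
\end{equation}

\emph{A potential for the damped stage.} For $\vartheta,\eta\in(0,1]$, let
\[
F(A)=1-(1+A^\vartheta)^{-\eta},\qquad \Phi=\E F(A).
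\]
The function $F$ is increasing and concave. It satisfies
$F(A)\le\eta A^\vartheta$, $F(1)\ge\eta/2$ and
$dF/d\ln A\le\eta\vartheta$. With $z=A^\vartheta$,
\[
\frac{d\ln F}{d\ln A}=\frac{\vartheta\eta z}{(1+z)^{1+\eta}-(1+z)} .
\]
The denominator is convex and vanishes at $0$. So this ratio decreases from
$\vartheta$, and $\ln F$ is concave in $\ln A$. Consequently,
\begin{align}
F(cA)&\le\min\{c^\vartheta F(A),\ F(A)+\eta\vartheta\ln c\}&&(c\ge1),
\label{eq:F1}\\
F(A_1A_2/Q)&\le F(A_1)F(A_2)/F(Q)&&(A_1,A_2\le Q).\label{eq:F2}
\end{align}
Put $\xi=Q^{-\eta\vartheta}+\eta+\eta\vartheta\ln(4/\varepsilon)$ and assume
that $\xi\le1/2$. Then $F(Q)\ge1-\xi\ge1/2$.

Damping replaces $m$ by $(m+\varepsilon/S)/(1+\varepsilon)$. A damped check
output therefore satisfies $\tilde A\le4Q/\varepsilon$ and
$1+\tilde A\le(1+\varepsilon)\prod_j(1+A_j)$. By the subadditivity of
$z^\vartheta$, we get $1-F(\tilde A)\ge(1-F(\varepsilon))\prod_j(1-F(A_j))$.
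Thus
\begin{equation}\label{eq:chk}
\tilde\Phi\le1-\rho(1-\Phi)+\eta\varepsilon^\vartheta .
\end{equation}

At a variable node, let $Y=Q\prod_{i=1}^k\min(\tilde A_i/Q,1)$. We use, in
order, Lemma~\ref{lem:odds}, Jensen's inequality, \eqref{eq:F1} and the bound
$\Pr(\tilde A>Q)\le2\tilde\Phi$. They give
\[
\Phi'\le\E F(A_0Y/Q)+2d\,\eta\vartheta\ln(4/\varepsilon)\,\tilde\Phi .
\]
By \eqref{eq:F2}, $\E F(Y)\le(1-\xi)^{-d}\lambda(\tilde\Phi)$. If the channel
symbol is correct, \eqref{eq:F2} gives $F(A_0Y/Q)\le2\eta F(Y)$. If it is wrong,
we apply \eqref{eq:F1} with $c=3$. Together with \eqref{eq:chk}, these bounds
give a constant $C_0\ge1$ such that
\begin{equation}\label{eq:rec}
\Phi'\le\min\{3^\vartheta f_p(\Phi),\ f_p(\Phi)+2\eta\vartheta\}
+C_0\xi\Phi+C_0\eta\varepsilon^\vartheta .
\end{equation}

\emph{Choice of parameters.} Set
\[
\vartheta=\sigma/8,\qquad \varepsilon^\vartheta=c_1\sigma^5,\qquad
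\eta=c_2\delta/\ln(2/\sigma),\qquad \Phi_0=\sigma/(2d^2),
\]
where $c_1=\min\{1/(4d^2),\,1/(18C_0C_1^4)\}$. Then
$\vartheta\ln(4/\varepsilon)=O(\ln(2/\sigma))$. Choose $c_2$ small and then
$C_d$ large, so that \eqref{eq:size} implies $(C_0+d^2)\xi\le\delta/8$.

We have both $f_p(\Phi)\le(1-\delta)\Phi$ and
$f_p(\Phi)\le(1-\sigma+d^2\Phi)\Phi$. Suppose first that $\Phi\ge\Phi_0$. Then
$2\eta\vartheta\le d^2\eta\Phi$ and
$C_0\eta\varepsilon^\vartheta\le\delta\Phi_0/16$. The second term of the minimum
in \eqref{eq:rec} gives $\Phi'\le(1-\delta/16)\Phi$.

Suppose next that $\Phi\le\Phi_0$. Since
$3^{\sigma/8}(1-\sigma/2)\le1-\sigma/4$, the first term gives
\[
\Phi'\le(1-\sigma/8)\Phi+C_0\eta\varepsilon^\vartheta\le\Phi_0 .
\]
After a number $\ell_0$ of iterations that does not depend on $q$, we therefore
have $\Phi\le9C_0\eta\varepsilon^\vartheta/\sigma$. It follows that
\[
\Pr(A\ge1)\le2\Phi/\eta\le18C_0c_1\sigma^4\le R^{-4},
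\]
which is \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:bp}}\label{app:bp}

In both parts we take $p=p^*-c/\Lambda$, with $c>0$ fixed.

\emph{Part (a).} Let $c<\kappa$, and suppose that BP succeeds along a sequence
$q\to\infty$. Choose $s<s_*$ with
$\varphi_s'(0)\gamma>c\lambda(\tilde x_*)$. Let $\Phi_\ell=\E\varphi_s(t)$ after
$\ell$ iterations, starting from uniform messages. Then $\Phi_0=1$ and
$\Phi_\ell\to0$. Let $L=L(q)$ be the first index with $\Phi_{L+1}<x_*$.

For fixed $\ell$, Lemma~\ref{lem:tail} shows that $\Phi_\ell\to f^\ell(1)>x_*$
as $q\to\infty$. Hence $L(q)\to\infty$, and the laws at times $L+j$, $j\le0$,
form a chain. At each of these times, a subsequential limit law of $t$ satisfies
$\E\varphi_s(t)\ge x_*$. By Lemma~\ref{lem:tight}, it also satisfies
$\Pr(t>0)\le x_*$. Since $\varphi_s<1$ on $[0,1)$, this law is Bernoulli with
mean $x_*$. So the chain is critical.

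Lemma~\ref{lem:cancel} and $\Phi_L\ge x_*$ now give
\[
\Phi_{L+1}\ge f_p(x_*)+\frac{\varphi_s'(0)\gamma-o(1)}\Lambda
=x_*+\frac{\varphi_s'(0)\gamma-c\lambda(\tilde x_*)-o(1)}{\Lambda}>x_* .
\]
This contradicts the definition of $L$. Hence $p_q\le p^*-c/\Lambda$ for all
large $q$.

\emph{Part (b).} Let $c>\kappa$, and suppose that BP fails along a sequence
$q\to\infty$. For each $q$, the posteriors converge as the depth grows, by
martingale convergence. The limit is the posterior given the infinite tree. Its
law $\mathsf a$ is a fixed point of DE with $\Pr(m<1)>0$.

Pass to a subsequence along which $t$ converges in law. By Lemma~\ref{lem:tail},
the limit law is a fixed point of $\Psi$ at $p^*$. Let $x$ be the mass that it
puts on $(0,1]$. Let $\mathcal E$ be the event that $\chi=1$ and that every
check has a positive input. Then $\{\Psi>0\}\subseteq\mathcal E$, so
$x\le\Pr(\mathcal E)=f(x)\le x$. Hence $x\in\{0,x_*\}$, and $\Psi>0$ almost
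surely on $\mathcal E$.

\emph{Case $x=x_*$.} Let $\tau$ be the essential infimum of the positive values
of $t$ under the limit law, and let $\epsilon>0$. With positive probability,
$\mathcal E$ occurs, there are at least two checks, and each check has exactly
one positive input, which is below $\tau+\epsilon$. Almost surely on this event,
$\tau\le\Psi\le2(\tau+\epsilon)-1$. Letting $\epsilon\to0$ gives $\tau=1$. So
the constant chain $\mathsf a_j=\mathsf a$ is critical.

Choose $s>s_*$ with $\varphi_s'(0)\gamma<c\lambda(\tilde x_*)$. We have
$\Phi\to x_*$ and $f(\Phi)\le\Phi$. Lemma~\ref{lem:cancel} therefore gives
\[
\Phi\le f_p(\Phi)+\frac{\varphi_s'(0)\gamma+o(1)}\Lambda
\le\Phi+\frac{\varphi_s'(0)\gamma-c\lambda(\tilde x_*)+o(1)}\Lambda<\Phi,
\]
which is impossible.

\emph{Case $x=0$.} Fix $R\ge d$, and put $\theta=\ln R/\ln(q-1)$,
$X=\E A^\theta$ and $Y=\E e^{\theta h}\ge X$. We have $\theta h\approx0$. Also,
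$\E e^{2\theta h}\le q^{2\theta}=O(1)$ by \eqref{eq:sym} and Jensen's
inequality. Hence $Y\to1$.

At a check node, Lemma~\ref{lem:odds} implies
$\tilde A\le\sum_iA_i\prod_{j\ne i}(1+A_j)$. Thus $\tilde X\le\rho'(Y)X$, which
is at most $d$ for large $q$. For the BP channel message, the quantity $w$ in
\eqref{eq:mom} tends to $p^*+(1-p^*)/R$. Since $\mathsf a$ is a fixed point,
\eqref{eq:mom} gives
\[
X\le w\,(\lambda_2+d/R)\,\rho'(Y)\,X .
\]
By strict stability, the coefficient of $X$ is below one when $R$ is large and
$q$ is then large. So $X=0$, which contradicts $\Pr(m<1)>0$.

Hence $p_q\ge p^*-c/\Lambda$ for all large $q$. Together with (a), this proves
(b). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $u$ be the uniform law on $\F$. Call a sequence of messages
\emph{list-like} if $\mu\approx\bar\alpha+\bar bu$, where $\bar b\in[0,1]$ and
$\bar\alpha\ge0$ has support of size $O(q^{1/4})$. We first show that the
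messages of a critical chain are list-like. We then follow them through one
iteration.

\emph{Step 1: the messages are list-like.} Put $\nu=1/(4d)$. Under
$\mathsf a_j$, define
\[
\bar\alpha=\mu\one\{\mu>q^{-\nu}\},\qquad \beta=\mu\one\{\mu<q^{\nu-1}\}.
\]
By \eqref{eq:sym}, $\E|\mu-\bar\alpha-\beta|=\Pr(\nu\le t\le1-\nu)\to0$ and
$\E|\beta|\to x_*$. We must show that $\beta\approx|\beta|u$.

For $v\ge0$, let $G(v)=q^{-1}(\sum_x\sqrt{v(x)})^2$. This function is concave
and homogeneous of degree one, so it is superadditive. It is also translation
invariant, so $G(v*v')\ge G(v)|v'|$. Furthermore, $\sqrt G$ is subadditive and
$G(v)\le|v|\cdot\#\operatorname{supp}(v)/q$. In particular,
$G(\mu)\approx G(\beta)\le|\beta|$. Put $g_j=\liminf\E G(\mu)$ under
$\mathsf a_j$, so that $0\le g_j\le x_*$.

Dilations act transitively on the non-trivial additive characters of $\F$. By
Parseval's identity, the squared Fourier coefficients of $\beta$ sum to
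$q\sum_x\beta(x)^2\le q^\nu$. For independent copies, Cauchy--Schwarz and
Parseval therefore give
\[
\E\big|\beta_1*\beta_2-|\beta_1||\beta_2|u\big|^2\le q^{2\nu}/(q-1)\to0 .
\]

Now bound a check output from below by the convolution of the functions
$\bar\alpha_i+\beta_i$, and expand. A term with at least two factors $\beta$ is
asymptotically uniform, so its value of $G$ is asymptotic to its mass. The
expected total mass of these terms tends to $\tilde x_*-x_*\rho'(1-x_*)$. A term
whose only such factor is $\beta_i$ has
$G\ge G(\beta_i)\prod_{l\neq i}|\bar\alpha_l|$. Superadditivity gives
\[
\liminf\E G(\tilde\mu)\ge\tilde x_*-\rho'(1-x_*)(x_*-g_j)\ge0 .
\]

By \eqref{eq:sym} and dilation invariance,
$\E G(\mu)=1/q+(1-1/q)\E\sqrt{\mu(1)/\mu(0)}$. The last expectation is the
Bhattacharyya parameter. It is multiplicative at variable nodes, and it tends to
$p^*$ for the channel. Therefore
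\[
g_{j+1}\ge\omega(g_j),\qquad
\omega(g)=p^*\lambda\big(\tilde x_*-\rho'(1-x_*)(x_*-g)\big).
\]
On $[0,x_*]$, the function $\omega$ is increasing and strictly convex, with
$\omega(x_*)=x_*$ and $\omega'(x_*)=1$. So $\omega(g)>g$ for $g<x_*$, and
$g_j\ge\omega^L(0)\to x_*$ as $L\to\infty$.

Thus $\E[|\beta|-G(\beta)]\to0$. The standard bound on total variation in terms
of the Bhattacharyya coefficient reads
\[
\big|\beta-|\beta|u\big|^2\le4|\beta|\,(|\beta|-G(\beta)).
\]
This proves that $\beta\approx|\beta|u$.

\emph{Step 2: hits and misses.} Define the \emph{list} of a message to be
$\mathcal L=\{x:\mu(x)\ge q^{-1/3}\}$. Put $\alpha=\mu\one_{\mathcal L}$ and
$b=1-|\alpha|$. The message \emph{hits} if $0\in\mathcal L$, that is, if
$t\le1/3$. Otherwise it \emph{misses}. By \eqref{eq:sym},
\begin{equation}\label{eq:miss}
\Pr(\text{miss}\mid b)=b .
\end{equation}

Suppose that the message is list-like. The part of
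$\operatorname{supp}\bar\alpha$ outside $\mathcal L$ has $\mu$-mass
$O(q^{-1/12})$, and $\mathcal L$ has $u$-mass at most $q^{-2/3}$. It follows
that $\alpha\approx\bar\alpha$, $b\approx\bar b$ and $\mu\approx\alpha+bu$. For
$\epsilon>0$, \eqref{eq:sym} then gives
\[
\Pr(\text{miss},\ |qm-b|>\epsilon b)
\le(1+1/\epsilon)\,\E\sum_{x\notin\mathcal L}|\mu(x)-b/q|\to0 .
\]
Also, $\Pr(\text{miss},\ b<\epsilon)\le\epsilon$ by \eqref{eq:miss}. So, on a
miss,
\begin{equation}\label{eq:flat}
qm/b\approx1,\qquad 1/b\text{ is tight},\qquad \Lambda(1-t)\approx0 .
\end{equation}
The last statement uses $b\le1$. It is the first claim of the lemma.

\emph{Step 3: check nodes.} A check node convolves at most $d$ functions
$\bar\alpha$, each with support of size at most $q^\nu$. Its output is therefore
list-like, with $\tilde b\approx1-\prod_l(1-b_l)$.

If all the inputs hit, then each $h_l$ is tight by Lemma~\ref{lem:tight}. By
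\eqref{eq:dil}, $\tilde m-\prod_lm_l$ is non-negative with mean $O(1/q)$. Hence
$\tilde h\approx\sum_lh_l$. If some input misses, then $\tilde t\approx1$ by
Lemma~\ref{lem:tail}. The output then misses with probability tending to one,
and \eqref{eq:flat} applies to it. In both cases,
\begin{equation}\label{eq:chkexact}
\Lambda\Big(\tilde t-\bigoplus_lt_l\Big)\approx0 .
\end{equation}

\emph{Step 4: variable nodes.} Let $\mu_0$ be the channel message, and let
$\mu_1,\dots,\mu_k$ be the check outputs. All of them are list-like. For large
$q$ we have $b_0=p$, and $\mu_0$ hits exactly when $\chi=0$. Define $P$, $P_i$
and $Z$ from $b_0,\dots,b_k$ as in \eqref{eq:PZ}. The output is $\mu'=v/|v|$,
where $v=q^k\prod_i\mu_i$.

On $\F\setminus\{0\}$, replace the factors $\mu_i$ by $\alpha_i+b_iu$, one at a
time. By \eqref{eq:dil}, the expected $\ell_1$ change in $v$ tends to zero. By
\eqref{eq:dil} again, two of the lists share a non-zero symbol with probability
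$O(q^{-1/3})$. Hence
\begin{equation}\label{eq:v}
v\approx\sum_iP_i\alpha_i+Pu\qquad\text{on }\F\setminus\{0\}.
\end{equation}
The value $v(0)=q^k\prod_im_i$ is controlled by \eqref{eq:flat}. There are three
cases. In each of them we use \eqref{eq:chkexact} to evaluate $\Psi$.
\begin{itemize}
\item \emph{No input hits.} Then $qv(0)\approx P$, and \eqref{eq:v} holds on all
of $\F$. So $|v|\approx Z\ge P$, where $1/P$ is tight. The output has
$b'\approx P/Z$ and $qm'\approx P/Z\le1$. Both $\Lambda(1-t')$ and
$\Lambda(1-\Psi)$ tend to $0$ in probability, so $e\approx0$.

\item \emph{Only input $i$ hits.} Then $v(0)/(P_im_i)\approx1$, and again
\eqref{eq:v} holds on all of $\F$. So $|v|\approx Z\ge P_i$, where $1/P_i$ is
tight. The output has $b'\approx P/Z$ and $h'\approx h_i+\ln(Z/P_i)$. If
$i\ge1$, then $\Lambda\Psi\approx h_i$. If $i=0$, then $\Psi=0$ and
$h_0=-\ln(1-p)$. Therefore $t'\approx\Psi\approx0$ and
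\begin{equation}\label{eq:e}
e\approx\ln(Z/P_i)-\one\{i=0\}\ln(1-p^*).
\end{equation}

\item \emph{At least two inputs hit.} Then $v(0)$ is at least $q^{1/3}$ times a
factor whose reciprocal is tight. By \eqref{eq:v}, the rest of $v$ has bounded
mass in probability. So $b'\approx0$ and $h'\approx0$. Also, $\Psi=0$ with
probability tending to one. Thus $e\approx0$.
\end{itemize}
Given $b_0,\dots,b_k$, the inputs miss independently with probabilities $b_i$,
by \eqref{eq:miss}. The three cases therefore have conditional probabilities
$P$, $(1-b_i)P_i$ and $1-Z$.

\emph{Step 5: identification of the limit.} Take any subsequence. Pass to a
further subsequence along which the law of $b$ under each $\mathsf a_j$
converges, say to $\pi_j$. Steps 3 and 4 show that $\pi_j=\mathcal T\pi_{j-1}$.
By \eqref{eq:miss}, $\pi_0$ has mean $x_*$.

Since $\mathcal T$ is monotone, $\pi_0=\mathcal T^L\pi_{-L}$ is stochastically
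dominated by the $L$-th iterate of the point mass at $1$. This holds for every
$L$, so $\pi_0$ is dominated by $\pi_*$. The two laws have the same mean, and
hence $\pi_0=\pi_*$.

It follows from Step 4 that $e$ converges in law. By Lemma~\ref{lem:tail}, $e$
is uniformly integrable. Its mean therefore tends to $\gamma$, by \eqref{eq:e},
\eqref{eq:gamma} and $\E P_0\to\lambda(\tilde x_*)$.

Finally, $\Lambda(\varphi_s(t')-\varphi_s(\Psi))=\varphi_s'(\zeta)e$ for some
$\zeta$ between $t'$ and $\Psi$. In each case of Step 4, either $e\approx0$ or
$\zeta\approx0$. So this variable is $\approx\varphi_s'(0)e$, and it is
uniformly integrable. Its mean tends to $\varphi_s'(0)\gamma$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Gallager} R.~G. Gallager, ``Low-density parity-check codes,''
\emph{IRE Trans. Inf. Theory}, vol.~8, pp.~21--28, 1962.

\bibitem{LMSS} M.~Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~Spielman,
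``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47,
pp.~569--584, 2001.

\bibitem{LM} M.~Luby and M.~Mitzenmacher, ``Verification-based decoding for
packet-based low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, pp.~120--127, 2005.

\bibitem{SW} A.~Shokrollahi and W.~Wang, ``Low-density parity-check codes with
rates very close to the capacity of the $q$-ary symmetric channel for large
$q$,'' in \emph{Proc. IEEE ISIT}, 2004.

\bibitem{ZP} F.~Zhang and H.~D. Pfister, ``Analysis of verification-based
decoding on the $q$-ary symmetric channel for large $q$,'' \emph{IEEE Trans.
Inf. Theory}, vol.~57, pp.~6754--6770, 2011; arXiv:0806.3243.

\bibitem{KYK} B.~M. Kurkoski, K.~Yamaguchi, and K.~Kobayashi, ``Density
evolution for GF($q$) LDPC codes via simplified message-passing sets,'' in
\emph{Proc. Inf. Theory Appl. Workshop}, 2007, pp.~237--244.

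\bibitem{LGLM} F.~L\'azaro, A.~Graell i Amat, G.~Liva, and B.~Matuz, ``Symbol
message passing decoding of nonbinary low-density parity-check codes,'' in
\emph{Proc. IEEE GLOBECOM}, 2019; arXiv:1906.02537.

\bibitem{BY} E.~Ben Yacoub, ``List message passing decoding of non-binary
low-density parity-check codes,'' arXiv:2104.06328, 2021.

\bibitem{DM} M.~Davey and D.~MacKay, ``Low density parity check codes over
GF($q$),'' \emph{IEEE Commun. Lett.}, vol.~2, no.~6, 1998.

\bibitem{BB} A.~Bennatan and D.~Burshtein, ``Design and analysis of nonbinary
LDPC codes for arbitrary discrete-memoryless channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, 2006; arXiv:cs/0511040.

\bibitem{WKP} C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor, ``Finite-dimensional
bounds on $\mathbb Z_m$ and binary LDPC codes with belief propagation
decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007; arXiv:cs/0610052.

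\bibitem{LH} J.~Lyu and G.~He, ``SC-LDPC codes over $\mathbb F_q$: Minimum
distance, decoding analysis and threshold saturation,'' arXiv:2512.24232.

\bibitem{RU01} T.~Richardson and R.~Urbanke, ``The capacity of low-density
parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf.
Theory}, vol.~47, pp.~599--618, 2001.

\bibitem{DF} D.~Declercq and M.~Fossorier, ``Decoding algorithms for nonbinary
LDPC codes over GF($q$),'' \emph{IEEE Trans. Commun.}, vol.~55, pp.~633--643,
2007.

\bibitem{ACH} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and
K.~Yi, ``Mergeable summaries,'' \emph{ACM Trans. Database Syst.}, vol.~38,
no.~4, 2013.

\bibitem{TKS} K.~Tazoe, K.~Kasai, and K.~Sakaniwa, ``Non-binary LDPC codes with
large alphabet size,'' arXiv:1401.7290, 2014.

\bibitem{RaU} V.~Rathi and R.~Urbanke, ``Density evolution, thresholds and the
stability condition for non-binary LDPC codes,'' arXiv:cs/0511100, 2005.

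\end{thebibliography}

\end{document}
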